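# How Much Can Re-planning Help in Non-stationary Online Planning?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision maker faces $\Gamma$ independent, non-identically distributed scenarios and maximizes a concave function of $K$ averaged metrics, which is $L$-Lipschitz in the maximum norm. The offline-to-online framework of Cheung and Lyu (2025) attains regret $\tilde O(L/\sqrt\Gamma)$ without ever inspecting its own progress. We determine how far this rate improves when progress is reviewed $J$ times, with the decision rules and the next review date fixed at each review. For $2\le K\le\Gamma^{1/3}$, $J\le\sqrt\Gamma$ and large $\Gamma$, the worst-case regret against the optimal online policy is
$$\frac{L}{\sqrt\Gamma}\min\Big\{1,\frac KJ\Big\}$$
up to logarithmic factors. The lower bound comes from an explicit instance and holds even with known distributions. The matching upper bound is an existence result for known distributions and arbitrary finite scenario and decision sets. It needs no smoothness or non-degeneracy.

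*Key words:* online planning; non-stationary environments; re-solving; regret lower bounds.

## 1. Introduction

Many operations follow a plan that is prepared in advance and revised occasionally. The offline-to-online (O2O) framework of Cheung and Lyu (2025) is the extreme case. It computes a list of weight vectors offline. In each period, the decision maker (DM) draws a vector from the list and maximizes the weighted outcome. Earlier outcomes play no role.

Their Theorem 1 bounds the regret against the optimal online policy. More simulation, more samples and finer rounding shrink every term of that bound except one, of order $L/\sqrt\Gamma$. A natural remedy is to inspect the accumulated outcomes from time to time and prepare a new plan. We ask how much any such remedy can achieve.

### 1.1. Main Results

Theorem 1 gives an instance on which every policy with $J$ reviews has regret $\Omega(L\min\{1,K/J\}/\sqrt\Gamma)$, provided $K\ge2$ and $J+K\le\Gamma/400$. Hence $O(K)$ reviews cannot improve the order of the O2O rate. Even with two metrics and i.i.d. scenarios, $\Gamma^{o(1)}$ reviews cannot improve its exponent.

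Theorem 2 shows that, for $K\le\Gamma^{1/3}$ and $J\le\sqrt\Gamma$, no instance is worse by more than a polylogarithmic factor. The rate is smaller than one might expect. The noise between two of $J$ equally spaced reviews moves the average outcome by about $1/\sqrt{J\Gamma}$, but the regret decreases like $1/J$.

### 1.2. Literature Review

Concave objectives of averaged outcomes were studied by Agrawal and Devanur (2015) for i.i.d. and randomly ordered inputs, and by Cheung and Lyu (2025) for non-stationary inputs. Faw et al. (2026) learn policies that ignore the online history from one sample per period. Lower bounds against a hindsight benchmark, such as those of Besbes et al. (2022), apply to fully adaptive policies too, so they do not measure the value of feedback.

The closest work concerns infrequent re-solving in resource allocation, where the square-root loss of static policies is classical. Reiman and Wang (2008) improve its order with one re-solve. Jasin and Kumar (2012) obtain bounded total loss with $O(\log\Gamma)$ re-solves under non-degeneracy. Bumpensanti and Wang (2020) remove that condition and use $O(\log\log\Gamma)$ re-solves. With known probabilities, Li et al. (2024) obtain total loss $O(\Gamma^{(1/2+\epsilon)^J})$ from $J$ solves. These results fix a stationary distribution with finitely many types as $\Gamma$ grows, and the policies monitor inventory between solves. We count every inspection of the state and seek bounds that are uniform over instances, as the O2O bound is.

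For controlled diffusions, Krylov (1999) and Jakobsen et al. (2019) bound the loss of controls held constant for time $h$ by $O(h^{1/6})$ and $O(h^{1/4})$, respectively, without assuming concavity. We are not aware of earlier matching bounds for the planning problem.

Our proofs borrow several ideas. Keeping an error vector Gaussian throughout an online process comes from discrepancy theory (Liu et al. 2021). Proposition 1 uses decoupled tangent sequences (de la Peña and Giné 1999), the exponential identity behind the principle of conditioning (Jakubowski 1986), and the hyperbolic-cosine argument of Pinelis (1994). Proposition 2 is a Lindeberg-type replacement. Proposition 3 uses the standard log-determinant potential and the Rademacher–Menshov decomposition.

Section 2 describes the model, Section 3 states the results, and Section 4 discusses their scope. All proofs are in the appendix.

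## 2. Model

In period $\gamma=1,\dots,\Gamma$, the DM observes a scenario $\omega_\gamma\sim\Xi_\gamma$, chooses $x_\gamma\in\mathcal X(\omega_\gamma)$, and receives the outcome $f(x_\gamma,\omega_\gamma)\in[0,1]^K$. Scenarios are independent and their distributions are known. The scenario set $\Omega$ and the nonempty decision sets are finite, and no bound depends on their sizes.

The objective $\phi:[0,1]^K\to\mathbb R$ is concave and $L$-Lipschitz with respect to $\|\cdot\|_\infty$. Let
$$\mathrm{opt}=\max\ \mathbb E\,\phi\Big(\frac1\Gamma\sum_{\gamma=1}^\Gamma f(x_\gamma,\omega_\gamma)\Big),$$
where the maximum is over non-anticipatory policies. This is the problem $\mathrm{DP}_1(\phi,\mathbb R^K)$ of Cheung and Lyu (2025).

**DEFINITION 1.** A *rule* maps each scenario $\omega$ to a distribution on $\mathcal X(\omega)$. At a *review*, held at the start of a period $s$, the DM inspects the whole history and commits to a *plan*. A plan consists of a date $e\in\{s+1,\dots,\Gamma+1\}$ and one rule for each of the periods $s,\dots,e-1$. The first review is in period 1, and the next review is in period $e$ if $e\le\Gamma$. A *$J$-review policy* never holds more than $J$ reviews. Its best possible expected objective is denoted by $\mathrm{opt}_J$.

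The online stage of O2O is a 1-review policy, whatever list it receives. Using $J$ successive lists, each computed from the history so far, gives a $J$-review policy.

## 3. Regret with a Limited Number of Reviews

Throughout, $c$, $C$ and the constants in $O(\cdot)$ are positive and absolute.

**THEOREM 1.** *For $2\le K<\Gamma/400$, there is an instance such that, for every $J\ge1$ with $J+K\le\Gamma/400$,*
$$\mathrm{opt}-\mathrm{opt}_J\ \ge\ \frac{cL}{\sqrt\Gamma}\min\Big\{1,\frac KJ\Big\}.$$
*When $K=2$, its scenarios are i.i.d.*

In this instance, random shocks create an imbalance that the DM can offset at a convex cost. Late corrections must be made faster and so cost more. Non-stationarity produces the factor $K$: about $K$ orthogonal directions become active one after another, and each needs its own reviews.

**THEOREM 2.** *Let $\Gamma\ge2$, $K\le\Gamma^{1/3}$ and $1\le J\le\sqrt\Gamma$. Every instance satisfies*
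$$\mathrm{opt}-\mathrm{opt}_J\ \le\ \frac{CL(\log\Gamma)^{9/2}}{\sqrt\Gamma}\min\Big\{1,\frac KJ\Big\}.$$

The proof views the cumulative outcome, in distribution, as a slightly perturbed optimal path plus an independent Gaussian vector. It has three ingredients.

1. If the Gaussian vector is large relative to the noise between reviews, a plan can imitate an adaptive policy with negligible error (Proposition 1).
2. Switching to a reference rule with probability about $\kappa$ moves variance between the path and the Gaussian vector (Proposition 2).
3. The Gaussian covariance can follow that of a Brownian bridge, large in mid-horizon and small at both ends (Proposition 3).

This takes $\tilde O(K/\kappa)$ reviews and, by concavity, loses $\tilde O(L\kappa/\sqrt\Gamma)$. The two theorems immediately give the following.

**COROLLARY 1.** *Fix $K\ge2$ and $\alpha\in(0,1/2)$. As $\Gamma\to\infty$, the least number of reviews that guarantees regret at most $L\Gamma^{-1/2-\alpha}$ on every instance is $\tilde\Theta(\Gamma^\alpha)$.*

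## 4. Concluding Remarks

The $1/\sqrt\Gamma$ term in the O2O guarantee cannot be removed offline, and improving its exponent takes polynomially many reviews.

Theorem 2 does not provide an efficient algorithm, and its rules need not be calls to a linear optimization oracle. Soft constraints are covered by subtracting from $\phi$ a multiple of the distance to a convex set. Almost-sure constraints are not covered. For $J>\sqrt\Gamma$ and $K\le\Gamma^{1/3}$, monotonicity gives regret $\tilde O(LK/\Gamma)$, and we do not determine the exact order there.

# Appendix

Appendix A.1 proves the lower bound. Appendices A.2–A.4 establish three auxiliary propositions, which Appendix A.5 combines into the upper bound.

## A. Proofs

For a positive definite matrix $A$, write $|y|_A^2=y^\top A^{-1}y$. Lipschitz constants refer to $\|\cdot\|_\infty$. Inside an expectation, $\mathcal N(A)$ denotes an independent centered Gaussian vector with covariance $A$.

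### A.1. Proof of Theorem 1

**Step 1: Constructing the instance.** Let $k$ be the largest power of two below $K$, so that $k\ge K/2$. Let $h_1,\dots,h_k\in\{\pm1\}^k$ be the rows of a Hadamard matrix. Form $k$ consecutive blocks of $n=\lfloor\Gamma/k\rfloor$ periods, and note that $kn\ge\Gamma/2$. Define
$$q(u)=\sqrt{u^2+1/n}-\sqrt{1/n}.$$
This function is even, convex and 1-Lipschitz, with $q(0)=0$ and $q''\le\sqrt n$.

In block $i$, the scenario is a uniform sign $\omega$. The decision $u$ is a multiple of $\Gamma^{-4}$ in $[-1,1]$, and the outcome is
$$\Big(1-\frac{q(u)}{\sqrt k},\ \ \frac12\mathbf 1+\frac{\omega+u}{4}h_i\Big)\in[0,1]^{1+k}.$$
Leftover periods have the fixed outcome $(1,\frac12\mathbf 1)$, and unused metrics are zero. Set
$$\phi(w_0,w)=\frac L5\Big(w_0-\frac4{k^{3/2}}\sum_{i=1}^k\big|h_i^\top(w-\tfrac12\mathbf 1)\big|\Big).$$
This function is concave. It is $L$-Lipschitz because $\sum_i|h_i^\top y|\le k\|y\|_2\le k^{3/2}\|y\|_\infty$. By orthogonality, the realized objective is
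$$\frac L5\Big(1-\frac{\mathrm{cost}(u)}{\Gamma\sqrt k}\Big),\qquad \mathrm{cost}(u)=\sum_{\gamma\le kn}q(u_\gamma)+\sum_{i=1}^k\Big|\sum_{\gamma\in\text{block }i}(\omega_\gamma+u_\gamma)\Big|. \tag{1}$$

**Step 2: Bounding the cost of every policy.** Let $S$ and $U$ be the sums of the signs and of the decisions in one block. By convexity and the Lipschitz property of $q$, the block costs at least
$$nq(U/n)+|S+U|\ge nq(S/n)=\sqrt{S^2+n}-\sqrt n.$$
Since $\mathbb ES^2=n$ and $\mathbb ES^4\le3n^2$, Hölder's inequality gives $\mathbb E|S|\ge\sqrt{n/3}$. Jensen's inequality then yields
$$\mathbb E\,\mathrm{cost}(u)\ge k\sqrt n\,(\sqrt{4/3}-1)\ge k\sqrt n/7. \tag{2}$$

**Step 3: Improving a $J$-review policy.** Let $u$ be the decisions of an optimal $J$-review policy. By fixing its coins, we may take the policy and its rules to be deterministic. The reviews and block boundaries cut the blocks into at most $\hat J=J+k$ segments. Put
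$$\nu=\lfloor kn/(196\hat J)\rfloor\ge1.$$
Call period $s$ *early* if $s,\dots,s+\nu$ lie in one segment, and *late* otherwise. This is determined before $\omega_s$ is drawn. Define
$$v_\gamma=-\frac1\nu\sum_{\substack{\gamma-\nu\le s<\gamma\\ s\text{ early}}}\omega_s\in[-1,1].$$

The decisions $v$ cancel every early sign within its own segment, and at most $\nu\hat J\le kn/196$ periods are late. Orthogonality of martingale differences and the Cauchy–Schwarz inequality give
$$\mathbb E\sum_i\Big|\sum_{\gamma\in\text{block }i}(\omega_\gamma+v_\gamma)\Big|\le\frac{k\sqrt n}{14},\qquad \sum_\gamma\mathbb Ev_\gamma^2\le\frac{kn}\nu\le392\hat J. \tag{3}$$

For $\alpha\in(0,1)$, the decisions $u'=(1-\alpha)u+\alpha v$ are non-anticipatory, and
$$q(u'_\gamma)\le(1-\alpha)q(u_\gamma)+\alpha q'\big((1-\alpha)u_\gamma\big)v_\gamma+\tfrac12\alpha^2\sqrt n\,v_\gamma^2.$$
The middle term has mean zero. To see this, condition on the history at the review whose plan covers $\gamma$. The end date of that plan is already fixed, so its signs remain independent and uniform. The decision $u_\gamma$ depends only on $\omega_\gamma$, while $v_\gamma$ is a fixed linear combination of other signs in that plan.

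Using (2), (3) and the convexity of the absolute value, we obtain
$$\mathbb E\,\mathrm{cost}(u)-\mathbb E\,\mathrm{cost}(u')\ge\frac{\alpha k\sqrt n}{14}-196\alpha^2\hat J\sqrt n=\frac{k^2\sqrt n}{153664\,\hat J}$$
for $\alpha=k/(5488\hat J)$. This gain is at least $1/(400\Gamma)$. Rounding $u'$ to feasible decisions costs at most $2\Gamma^{-3}$, which is less than half of the gain. By (1), the regret is at least a constant times $Lk/((J+k)\sqrt\Gamma)$. ■

### A.2. Proof of Proposition 1

**PROPOSITION 1.** *Let $m\ge1$ be an integer. Let the random vectors $o_1,\dots,o_n$ be adapted to a filtration $(\mathcal F_i)$ on a finite probability space. Suppose that $\xi_i=o_i-\mathbb E[o_i\mid\mathcal F_{i-1}]$ always satisfies*
$$|\xi_i|_A\le\frac1{3m},\qquad \sum_i\mathbb E\big[|\xi_i|_A^2\mid\mathcal F_{i-1}\big]\le\frac1{36m^2}.$$
*Given $\mathcal F_n$, draw $\tilde o_1,\dots,\tilde o_n$ independently, with $\tilde o_i$ following the law of $o_i$ given $\mathcal F_{i-1}$. Let $T$ be a fixed function and $W$ an $\mathcal F_n$-measurable random function, both continuous and bounded by $D$ in absolute value. If $T(z)\ge\mathbb E[W(z+\sum_i\tilde o_i)\mid\mathcal F_n]$ for all $z$, then*
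$$\mathbb E\,T(\mathcal N(A))\ge\mathbb E\,W\Big(\mathcal N(A)+\sum_io_i\Big)-10D\,2^{-m}.$$

PROOF. Change coordinates so that $A=I$. Let $|\cdot|$ be the Euclidean norm, $\rho$ the standard Gaussian density, and $r=3m$. Put $M=\sum_i\xi_i$ and $\tilde M=\sum_i(\tilde o_i-\mathbb E[o_i\mid\mathcal F_{i-1}])$. We construct an $\mathcal F_n$-measurable function $g$, with negative part $g_-$, such that
$$\|g_-\|_1\le2^{-m},\quad \|\mathbb E\,g(\cdot-M)-\rho\|_1\le4\cdot2^{-m},\quad \|\mathbb E[g(\cdot-\tilde M)\mid\mathcal F_n]-\rho\|_1\le4\cdot2^{-m}. \tag{4}$$
This suffices. Indeed, $M+\sum\tilde o_i=\tilde M+\sum o_i$, and so
$$\begin{aligned}\int T\rho&\ge\mathbb E\int T(z+M)g(z)\,dz-4D2^{-m}\\&\ge\mathbb E\int W\Big(z+\tilde M+\sum o_i\Big)g(z)\,dz-6D2^{-m}\\&\ge\mathbb E\int W\Big(z+\sum o_i\Big)\rho(z)\,dz-10D2^{-m}.\end{aligned}$$

**Step 1: Defining $g$.** For a homogeneous polynomial $p_k(u)$ of degree $k$, let $\|p_k\|$ be the infimum of $\sum_l|c_l|$ over representations $p_k=\sum_lc_l\prod_{j\le k}u^\top v_{lj}$ with unit vectors $v_{lj}$. For a formal series $p=\sum_kp_k$, put $\|p\|_r=\sum_kr^k\|p_k\|$. This norm is submultiplicative.

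Let $\Lambda_i(u)=\mathbb E[e^{u^\top\xi_i}\mid\mathcal F_{i-1}]$ and $s_i=r^2\mathbb E[|\xi_i|^2\mid\mathcal F_{i-1}]$, so that $\sum s_i\le1/4$. The linear term of $\Lambda_i$ vanishes, and $e^x-1-x\le x^2$ on $[0,1]$. Hence $\|\Lambda_i-1\|_r\le s_i$. The series $p=\prod_i\Lambda_i^{-1}$ therefore has constant term 1 and satisfies
$$\|p\|_r\le\prod_i(1-s_i)^{-1}\le4/3.$$
Define $g=\sum_{k<m}p_k(-\nabla)\rho$.

**Step 2: Proving the first bound in (4).** Let $Y,Z$ be independent standard Gaussian vectors. Comparing coefficients of $y$ in $\rho(z-y)=\rho(z)\mathbb Ee^{y^\top(z+\mathrm iY)}$ gives $\pi(-\nabla)\rho(z)=\rho(z)\mathbb E\pi(z+\mathrm iY)$ for every polynomial $\pi$.

For a unit vector $v$ and an integer $l\ge1$, we have $\mathbb E|v^\top(Z+\mathrm iY)|^l\le(2^ll!)^{1/2}\le(2l)^{l/2}$. Thus, for $\pi$ homogeneous of degree $1\le k\le m$, Hölder's inequality gives
$$\|\pi(-\nabla)\rho/\rho\|_{L^m(\rho)}\le(2mk)^{k/2}\|\pi\|\le(r/2)^k\|\pi\|. \tag{5}$$
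It follows that $\|g/\rho-1\|_{L^m(\rho)}\le1/3$. Since $g_-/\rho\le|g/\rho-1|^m$, we get $\|g_-\|_1\le3^{-m}$.

**Step 3: Proving the other bounds in (4).** Expand $(p_k(-\nabla)\rho)(\cdot-y)$ in $y$ through degree $m-k-1$, and sum over $k<m$. The main term is $[e^{u^\top y}p(u)]_{<m}(-\nabla)\rho$, where the bracket keeps degrees below $m$. By (5), the integral remainders have total $L^1$ norm at most
$$(r/2)^m\sum_{k<m}\|p_k\|\frac{|y|^{m-k}}{(m-k)!}\le\frac43\,2^{-m}e^{r|y|}.$$
Successive conditioning gives $\mathbb E[e^{u^\top M}p(u)]=1$ as a formal series. Conditional independence gives $\mathbb E[e^{u^\top\tilde M}\mid\mathcal F_n]\,p(u)=1$. In both cases, the main term averages to $\rho$.

It remains to average the remainder. The Hessian of $\cosh(r|y|)$ is at most $r^2\cosh(r|y|)I$. As $r|\xi_i|\le1$, Taylor's formula gives
$$\mathbb E[\cosh(r|y+\xi_i|)\mid\mathcal F_{i-1}]\le(1+es_i/2)\cosh(r|y|).$$
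Therefore $\mathbb Ee^{r|M|}\le2\exp(e/8)<3$. The same argument applies to $\tilde M$ given $\mathcal F_n$, and (4) follows. ■

### A.3. Proof of Proposition 2

**PROPOSITION 2.** *Let $0<\kappa\le1/2$ and $|\cdot|=|\cdot|_A$. Let $(a,a^\circ,\zeta)$ be finitely supported, with $a,a^\circ\in[0,1]^K$. Put*
$$\mu=\mathbb Ea^\circ,\qquad\xi=a^\circ-\mu,\qquad d=a^\circ-a,\qquad\ell=\mathbb E|a-\mu|^2+\mathbb E|\xi|^2.$$
*Assume that $\mathbb E\zeta=0$, $|\zeta|\le|\xi|\le1$ and $\kappa^2\|\zeta\|_\infty\le\beta$. Let $Q,Q'\succeq A/2$ satisfy*
$$Q'-Q=-\mathbb E[\kappa\xi\zeta^\top+\kappa\zeta\xi^\top+\kappa^2\zeta\zeta^\top],$$
*and let $Z=\mathcal N(Q)$. There is a randomized choice $o\in\{a,a^\circ\}$, based on $(Z,a,a^\circ,\zeta)$, such that every bounded 1-Lipschitz function $W$ satisfies*
$$\mathbb EW(Z+o)\ge\mathbb EW\big(\mathcal N(Q')+a+\kappa(d+\zeta)\big)-C(1+\beta)\kappa\ell.$$

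PROOF. We write $\simeq$ for equality up to $O((1+\beta)\kappa\ell)$. For $s\in[0,1]$, let $U_s(y)=\mathbb EW(y+\mathcal N((1-s)Q+sQ'))$. Put $U=U_0$ and $H=D^2U(\mu)$. Placing one derivative on $W$ and the others on the Gaussian density gives
$$|D^kU_s(y)[v_1,\dots,v_k]|\le C\|v_1\|_\infty|v_2|\cdots|v_k|,\qquad k\le4. \tag{6}$$
Any argument can play the role of $v_1$. In particular,
$$|(D^2U(y)-H)[v_1,v_2]|\le C\|y-\mu\|_\infty|v_1||v_2|. \tag{7}$$

**Step 1: Expanding the left-hand side.** Put
$$v=-\kappa(1-\kappa)(d/2+\zeta),\qquad X=v^\top Q^{-1}Z.$$
Choose $o=a^\circ$ with probability $\kappa+X$, clipped to $[0,1]$. Clipping changes this number by at most $(|X|-\kappa)_+\le X^2/(4\kappa)$, whose mean is $O(\kappa\ell)$. Since $|W(Z+a^\circ)-W(Z+a)|\le1$, we may ignore the clipping. Gaussian integration by parts, followed by (7), gives
$$\begin{aligned}\mathbb EW(Z+o)&\simeq\mathbb E\big[U(a)+\kappa(U(a^\circ)-U(a))+(DU(a^\circ)-DU(a))[v]\big]\\&\simeq\mathbb E\big[U(a)+\kappa DU(a)[d]+\tfrac\kappa2H[d,d]+H[d,v]\big].\end{aligned} \tag{8}$$

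**Step 2: Expanding the right-hand side.** Let $b=a+\kappa(d+\zeta)$, so that the target is $\mathbb EU_1(b)$. On the segment from $a$ to $b$, we have $\|y-\mu\|_\infty\le1+\beta/\kappa$. By (7) and $\mathbb E\,DU(\mu)[\zeta]=0$,
$$\mathbb EU(b)\simeq\mathbb E\big[U(a)+\kappa DU(a)[d]+\kappa H[a-\mu,\zeta]+\tfrac{\kappa^2}2H[d+\zeta,d+\zeta]\big]. \tag{9}$$

The heat equation reads $\partial_sU_s=\mathcal LU_s$, where $\mathcal L=-\mathbb E\,D^2[\kappa\xi+\kappa^2\zeta/2,\ \zeta]$ is a deterministic operator. Its first argument has maximum norm at most $1+\beta$. Hence (6) gives
$$\begin{aligned}|\mathcal LU_s(b)-\mathcal LU_s(a+\kappa d)|&\le C(1+\beta)\kappa|\zeta|\,\mathbb E|\zeta|,\\|\mathcal LU_s(a+\kappa d)-\mathcal LU_s(\mu)|&\le C\kappa\ell,\\|\mathcal LU_s(\mu)-\mathcal LU(\mu)|&\le\sup_{t}|\mathcal L^2U_t(\mu)|\le C(1+\beta)\kappa\ell.\end{aligned}$$
Integrating over $s$, we obtain
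$$\mathbb E[U_1(b)-U(b)]\simeq-\mathbb E\big[\kappa H[\xi,\zeta]+\tfrac{\kappa^2}2H[\zeta,\zeta]\big]. \tag{10}$$

Subtract (9) and (10) from (8), and use $\xi-(a-\mu)=d$. What remains is $\mathbb EH[d,\ v+\kappa(1-\kappa)(d/2+\zeta)]$, which is zero. ■

### A.4. Proof of Proposition 3

**PROPOSITION 3.** *Let $m=\lceil2\log_2\Gamma\rceil$ and $K/\sqrt\Gamma\le\kappa\le1/2$. Let $C_1,\dots,C_\Gamma$ be covariance matrices of random vectors in $[0,1]^K$. Define*
$$P_\gamma=\kappa\Gamma I+\sum_{s<\gamma}C_s,\qquad F_\gamma=\kappa\Gamma I+\sum_{s\ge\gamma}C_s,\qquad N=P_\gamma+F_\gamma,$$
$$R_\gamma=(P_\gamma^{-1}+F_\gamma^{-1})^{-1},\qquad G_\gamma=(P_\gamma+\tfrac12C_\gamma)N^{-1}-\tfrac12I,\qquad\tau_\gamma=\operatorname{tr}(R_\gamma^{-1}C_\gamma).$$
*Then:*

*(a) $\frac12\kappa\Gamma I\preceq R_\gamma\preceq N$, $\ R_1,R_{\Gamma+1}\preceq\kappa\Gamma I$, and $N_{ii}\le2\Gamma$.*

*(b) $\sum_\gamma\tau_\gamma\le Km$ and $(1-\tau_\gamma)R_\gamma\preceq R_{\gamma+1}\preceq(1+\tau_\gamma)R_\gamma$.*

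*(c) $R_{\gamma+1}-R_\gamma=-G_\gamma C_\gamma-C_\gamma G_\gamma^\top$, and $|G_\gamma y|_{R_\gamma}\le|y|_{R_\gamma}$ for all $y$.*

*(d) $\sum_\gamma G_\gamma C_\gamma G_\gamma^\top\preceq3m^2N$.*

PROOF. Part (a) follows from the definitions and $(C_\gamma)_{ii}\le1/4$. It implies $\tau_\gamma\le K/(2\kappa\Gamma)\le1/2$.

For (b), apply $x\le2\ln(1+x)$ and $x\le-\ln(1-x)$ to the eigenvalues of $P_\gamma^{-1}C_\gamma$ and $F_\gamma^{-1}C_\gamma$, respectively. This gives
$$\tau_\gamma\le2\ln\frac{\det P_{\gamma+1}}{\det P_\gamma}+\ln\frac{\det F_\gamma}{\det F_{\gamma+1}}.$$
The sum telescopes to $3\ln\det(I+\sum_\gamma C_\gamma/(\kappa\Gamma))\le3K\ln(1+1/(4\kappa))\le Km$. Moreover, $C_\gamma\preceq\tau_\gamma P_\gamma$ and $C_\gamma\preceq\tau_\gamma F_\gamma$. Thus $P_\gamma$ and $F_\gamma$ change by factors within $1\pm\tau_\gamma$, and so does $R_\gamma$.

For (c) and (d), change coordinates so that $N=I$. Then $R_\gamma=P_\gamma-P_\gamma^2$ and $G_\gamma=P_\gamma+\frac12C_\gamma-\frac12I$. The identity in (c) follows by expansion. The inequality holds because
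$$R_\gamma^{-1/2}G_\gamma R_\gamma^{1/2}=(P_\gamma-\tfrac12I)+\tfrac12(R_\gamma^{-1/2}C_\gamma R_\gamma^{-1/2})R_\gamma$$
has operator norm at most 1.

For (d), put $C_0=P_1$, $C_s=0$ for $s>\Gamma$, and $C_B=\sum_{s\in B}C_s\preceq I$. The set $\{0,\dots,\gamma-1\}$ is a disjoint union of at most $m$ dyadic intervals $B$, each the left sibling of an interval $B'$ containing $\gamma$. Summing over left siblings on the $m$ levels gives
$$\sum_\gamma P_\gamma C_\gamma P_\gamma\preceq m\sum_BC_BC_{B'}C_B\preceq m\sum_BC_B\preceq m^2I.$$
Finally, $G_\gamma C_\gamma G_\gamma\preceq2P_\gamma C_\gamma P_\gamma+\frac12C_\gamma$, which proves (d). ■

### A.5. Proof of Theorem 2

Extend $\phi$ to $\mathbb R^K$ by clipping each coordinate to $[0,1]$, and put $\Phi(y)=(\Gamma/L)(\phi(y/\Gamma)-\phi(0))$. This function is 1-Lipschitz, bounded by $\Gamma$ in absolute value, and concave on $[0,\Gamma]^K$. Let $V$ and $V_J$ be the optimal expected values of $\Phi$ at the total outcome, over all policies and over $J$-review policies. Set
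$$m=\lceil2\log_2\Gamma\rceil,\qquad\kappa=2400Km^3/J.$$
It suffices to prove
$$V-V_J=O\big(\min\{1,\kappa\}\,m^{3/2}\sqrt\Gamma\big). \tag{11}$$
Step 1 chooses reference rules, and Step 2 defines a perturbed path with its review dates. Step 3 bounds the loss of one plan, and Step 4 adds the losses.

**Step 1: Choosing the reference rules.** Fix a deterministic optimal policy given by dynamic programming. For $h\in\Omega^\Gamma$, let $a_\gamma^h(\omega)$ be its outcome in period $\gamma$ under scenario $\omega$, after the scenarios $h_1,\dots,h_{\gamma-1}$. With $\lambda=3\sqrt{\Gamma\ln\Gamma}$, call $h$ *good* if
$$\Phi\Big(\sum_\gamma\mathbb E_{\omega\sim\Xi_\gamma}a_\gamma^h(\omega)\Big)\ge V-2\lambda.$$

The optimal value functions are 1-Lipschitz. Along the optimal path, they therefore form a martingale with increments at most 1 in absolute value. Each coordinate of the cumulative outcome, minus the sum of its conditional means, is also such a martingale. By the Azuma–Hoeffding inequality, $\omega_{1:\Gamma}$ is good with probability at least $1-(2K+1)\Gamma^{-9/2}\ge1-\Gamma^{-2}$.

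The single plan $(a_\gamma^h)_\gamma$ for a good $h$ loses $O(\sqrt{m\Gamma})$, by Hoeffding's inequality. This proves (11) when $\kappa>1/2$. From now on $\kappa\le1/2$. Since $J\le\sqrt\Gamma$, we also have $\kappa\ge K/\sqrt\Gamma$.

Given a distribution $w$ on the good trajectories, draw $H_1,\dots,H_\Gamma\sim w$ independently of each other and of the scenarios. Put $a_\gamma^\circ=a_\gamma^{H_\gamma}(\omega_\gamma)$. Let $\mu_\gamma$ and $C_\gamma$ be its mean and covariance, and form the matrices of Proposition 3. The function
$$\chi(h,w)=\sum_\gamma\mathbb E_{\omega\sim\Xi_\gamma}|a_\gamma^h(\omega)-\mu_\gamma|_{R_\gamma}^2$$
is continuous in $w$, and $\sum_hw_h\chi(h,w)=\sum_\gamma\tau_\gamma\le Km$. By Kakutani's fixed-point theorem, some $w$ is supported on the good trajectories that maximize $\chi(\cdot,w)$. We fix this $w$. Then
$$\chi(h,w)\le Km\ \text{ for every good }h,\qquad\Phi\Big(\sum_\gamma\mu_\gamma\Big)\ge V-2\lambda, \tag{12}$$
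where the second inequality uses concavity.

**Step 2: Defining the perturbed path and the review dates.** Let $a_\gamma$ be the outcome of the optimal policy on $\omega_{1:\Gamma}$. Put $\xi_\gamma=a_\gamma^\circ-\mu_\gamma$ and $\zeta_\gamma=G_\gamma\xi_\gamma$, and define
$$y_\gamma=\sum_{s<\gamma}\big(a_s+\kappa(a_s^\circ-a_s+\zeta_s)\big),\qquad\Sigma_\gamma=\kappa R_\gamma+\kappa^2\sum_{s\ge\gamma}G_sC_sG_s^\top.$$
By Proposition 3(c),
$$\Sigma_{\gamma+1}-\Sigma_\gamma=-\mathbb E[\kappa\xi_\gamma\zeta_\gamma^\top+\kappa\zeta_\gamma\xi_\gamma^\top+\kappa^2\zeta_\gamma\zeta_\gamma^\top]. \tag{13}$$

Write $|\cdot|_\gamma=|\cdot|_{\kappa R_\gamma}$ and $b=1/(600m^2)$. By Proposition 3(a) and $J\le\sqrt\Gamma$,
$$|y|_\gamma^2\le\frac{2K}{\kappa^2\Gamma}\le\frac b2\qquad\text{for all }y\in[-1,1]^K. \tag{14}$$
Parts (a) and (c) also give $|\zeta_\gamma|_\gamma\le|\xi_\gamma|_\gamma\le1$ and $\|\zeta_\gamma\|_\infty\le\sqrt{2\kappa\Gamma}\,|\zeta_\gamma|_\gamma\le2\sqrt{K/\kappa}$. We may thus take $\beta=2\kappa^{3/2}\sqrt K$ in Proposition 2.

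A *node* $g$ of period $\gamma$ is a value of $(\omega_s,H_s)_{s<\gamma}$. The nodes form a finite tree, and $g$ determines $y(g):=y_\gamma$. For $\gamma\le\Gamma$, define the *load*
$$\ell(g)=\mathbb E\big[|a_\gamma-\mu_\gamma|_\gamma^2\mid g\big]+\mathbb E|\xi_\gamma|_\gamma^2\le b.$$
By (12) and Proposition 3(b), the loads along a branch with good $\omega_{1:\Gamma}$ sum to at most $2Km/\kappa$.

Mark the root. Along each branch, mark a node as soon as the loads from the preceding marked node through its parent sum to at least $b$. Also mark all nodes of period $\Gamma+1$. Let $j(g)$ count the marked strict ancestors of $g$. The marking has three properties.

- Each stretch between consecutive marks has load at most $2b$.
- At the end of a good branch, $j\le1+2Km/(\kappa b)=1+J/2\le J$.
- If consecutive marks are in periods $s$ and $e$, any two of $R_s,\dots,R_e$ are within a factor $1.1$ in the semidefinite order. This follows from Proposition 3(b), because $\tau_\gamma\le\kappa\ell(g)$.

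Next, allow unlimited reviews but charge a penalty for exceeding $J$. Define
$$W_{\Gamma+1}^j(y)=\Phi(y)-\Gamma\,\mathbf 1(j>J),\qquad W_s^j(y)=\max_{\text{plans}}\ \mathbb E\,W_e^{j+1}\Big(y+\sum_{\gamma=s}^{e-1}f(x_\gamma,\omega_\gamma)\Big).$$
These functions are 1-Lipschitz and bounded by $2\Gamma$ in absolute value. Moreover, $V_J\ge W_1^0(0)$. Indeed, if the $J$th plan stops before the horizon ends, we can extend it arbitrarily. This loses at most $\Gamma$ and avoids the penalty.

For a marked node $g$ of period $s$, put $\Psi(g)=\mathbb EW_s^{j(g)}(y(g)+\mathcal N(\Sigma_s))$. We claim that, for $s\le\Gamma$,
$$\Psi(g)\ge\mathbb E\big[\Psi(g^+)-C(1+\beta)\kappa\,\ell(g,g^+)\mid g\big]-20\Gamma2^{-m}, \tag{15}$$
where $g^+$ is the next marked node and $\ell(g,g^+)$ is the load of that stretch.

**Step 3: Proving (15).** Put $j=j(g)$, $A_0=\kappa R_s/4$ and $Q_\gamma=\Sigma_\gamma-A_0$. Consider the subtree from $g$ to the next marked nodes, which are its leaves. At an internal node of period $\gamma$, the third property of the marking gives
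$$Q_\gamma,\ Q_{\gamma+1}\succeq\kappa R_\gamma/2,\qquad A_0\succeq\kappa R_\gamma/8. \tag{16}$$

We define an auxiliary control problem on this subtree. At a leaf $u$ of period $e$, let $Y_u(y)=\mathbb EW_e^{j+1}(y+\mathcal N(A_0))$. At an internal node $u$ of period $\gamma$, let
$$Y_u(y)=\max_{\text{rules}}\ \mathbb E\max_{u'\text{ child of }u}Y_{u'}(y+o).$$
Here $o$ is the outcome of the rule under $\Xi_\gamma$, and the first maximum is restricted to rules with $\mathbb E|o-\mu_\gamma|_\gamma^2\le\ell(u)$. Every $Y_u$ is bounded and 1-Lipschitz.

*First, we compare this problem with the perturbed path.* Conditionally on an internal node $u$, apply Proposition 2 to $(a_\gamma,a_\gamma^\circ,\zeta_\gamma)$, with $A=\kappa R_\gamma$ and $W=\max_{u'}Y_{u'}(y(u)+\cdot)$. Its covariance conditions hold by (13) and (16). For each value of $Z$, the resulting choice is an admissible rule, since $|o-\mu_\gamma|_\gamma^2\le|a_\gamma-\mu_\gamma|_\gamma^2+|\xi_\gamma|_\gamma^2$. With $u'$ now the random child of $u$, we get
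$$\mathbb EY_u(y(u)+\mathcal N(Q_\gamma))\ge\mathbb E\big[Y_{u'}(y(u')+\mathcal N(Q_{\gamma+1}))\mid u\big]-C(1+\beta)\kappa\ell(u).$$
Iterating down to the leaves, where $Q_e+A_0=\Sigma_e$, yields
$$\mathbb EY_g(y(g)+\mathcal N(Q_s))\ge\mathbb E\big[\Psi(g^+)-C(1+\beta)\kappa\,\ell(g,g^+)\mid g\big]. \tag{17}$$

*Second, we compare it with a single plan.* Fix $y$ and run an optimal controller for $Y_g(y)$. It produces a date $e$, a sequence of rules, and outcomes $o_s,\dots,o_{e-1}$. Set later outcomes to zero. Then
$$Y_g(y)=\mathbb EW_e^{j+1}\Big(y+\sum_\gamma o_\gamma+\mathcal N(A_0)\Big).$$
By (14) and (16), each centered outcome has squared $|\cdot|_{A_0}$-norm at most $4b\le1/(9m^2)$. The conditional means of these squared norms sum to at most $16b\le1/(36m^2)$.

Every realization of the controller specifies a plan, namely its date and its rules. This plan is available from every state. Executed on fresh scenarios, it produces the vectors $\tilde o_\gamma$ of Proposition 1. That proposition therefore applies with $T=W_s^j(y+\cdot)$, $W=W_e^{j+1}(y+\cdot)$ and $D=2\Gamma$, and gives
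$$\mathbb EW_s^j(y+\mathcal N(A_0))\ge Y_g(y)-20\Gamma2^{-m}.$$
Averaging over $y=y(g)+\mathcal N(Q_s)$ and using (17) proves (15).

**Step 4: Proving (11).** We iterate (15) over at most $\Gamma$ stretches, noting that $2^{-m}\le\Gamma^{-2}$. Branches that are not good have probability at most $\Gamma^{-2}$. They contribute at most 1 to the expected total load and at most 1 to the expected penalty. Hence
$$V_J\ge\mathbb E\Phi(y_{\Gamma+1})-\mathbb E\|\mathcal N(\Sigma_1)\|_\infty-\mathbb E\|\mathcal N(\Sigma_{\Gamma+1})\|_\infty-O\big((1+\beta)Km\big). \tag{18}$$

By Proposition 3(a) and (d), the diagonal entries of $\Sigma_1$ and $\Sigma_{\Gamma+1}$ are $O(\kappa^2m^2\Gamma)$. Both Gaussian terms are therefore $O(\kappa m^{3/2}\sqrt\Gamma)$. Since $K\le\kappa\sqrt\Gamma$ and $K^{3/2}\le\sqrt\Gamma$, we also have $(1+\beta)K\le3\kappa\sqrt\Gamma$.

Finally,
$$y_{\Gamma+1}=(1-\kappa)\sum_\gamma a_\gamma+\kappa\sum_\gamma\mu_\gamma+\kappa\sum_\gamma(\xi_\gamma+\zeta_\gamma).$$
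The terms of the last sum are independent and centered, with maximum norm at most $1+2\sqrt{K/\kappa}\le3\Gamma^{1/4}$. By Proposition 3(a) and (d), each coordinate of that sum has variance $O(m^2\Gamma)$. Bernstein's inequality and a union bound give $\mathbb E\|\sum_\gamma(\xi_\gamma+\zeta_\gamma)\|_\infty=O(m^{3/2}\sqrt\Gamma)$. By concavity and (12),
$$\mathbb E\Phi(y_{\Gamma+1})\ge(1-\kappa)V+\kappa(V-2\lambda)-O(\kappa m^{3/2}\sqrt\Gamma).$$
Substituting this into (18) proves (11), and with it Theorem 2. ■
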